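\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,lmodern}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\alg}{\texttt{RZCW-PSS}}

\begin{document}

\title[A Short Proof of Almost Sure ZCW Stationarity]
{A Short Proof of Almost Sure Zero-Coordinatewise Stationarity for Reservoir Projected Subspace Search}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 90C30; Secondary 65K05, 90C27, 60F15}

\keywords{Sparse symmetric sets, random support sampling, zero-coordinatewise stationarity, almost sure convergence}

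\begin{abstract}
Kimiaei, Shabani and Breu\ss\ introduced the randomized method \alg\ for minimization over sparse symmetric sets. Their main theorem states that, almost surely, every full-support accumulation point is zero-coordinatewise (ZCW) stationary. We prove it from one geometric series and one chain of three inequalities. The argument counts how often each of the finitely many supports is sampled, so its null set does not depend on the accumulation point. It needs no martingale theorem, no bounded level set and no Lipschitz condition. As in the original proof, stationarity means that no ZCW subproblem improves the point. Beck and Hallak's definition also asks for basic feasibility. We prove this additional property in three situations, and show by an example that it can fail in general.
\end{abstract}

\maketitle

\section{Introduction}

A descent method for a sparsity-constrained problem can stall on a poor support. One remedy is to sample another support from time to time, minimize over it, and keep the result if it is better. The Reservoir Zero-Coordinatewise Projected Subspace Search (\alg) of Kimiaei, Shabani and Breu\ss\ \cite{KSB} combines this remedy with coordinate, swap and subspace moves. This paper gives a short, self-contained proof of its main convergence guarantee, \cite[Theorem~3]{KSB}.

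\subsection{Problem Formulation}

For integers $1\le s<n$, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\Omega} f(x),\qquad \Omega:=\{x\in C:\|x\|_0\le s\}.
\end{equation}
Here $f:\R^n\to\R$ has a continuous gradient $g$, and $C\subseteq\R^n$ is a closed convex set with one of the symmetries recalled in Subsection~\ref{sec:sym}.

\textbf{Supports and restricted values.}
Write $I_1(x):=\{i:x_i\ne0\}$ and $\|x\|_0:=|I_1(x)|$. A point $x\in\Omega$ has \emph{full support} if $\|x\|_0=s$. All points of $\Omega$ close enough to such an $x$ have support $I_1(x)$, because these $s$ entries stay nonzero and no others are allowed. The letter $T$ always denotes an $s$-element subset of $\{1,\dots,n\}$, and
\[
\phi(T):=\inf\{f(y):y\in C,\ I_1(y)\subseteq T\}.
\]
We call $T$ \emph{violating at $x$} if $\phi(T)<f(x)$.

\subsection{Related Works}

Two lines of work are relevant: optimality conditions for \eqref{eq:problem}, and the convergence of random search.

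\subsubsection{Stationarity-Based Methods}

Beck and Eldar \cite{BE} developed coordinatewise optimality conditions for $C=\R^n$. Beck and Hallak \cite{BH} treated symmetric sets and introduced both the ZCW condition and the Basic Feasible Search (\texttt{BFS}).

The closest work is \cite{KSB}, which contains the only earlier proof of the theorem known to us. That proof fixes a nonstationary accumulation point $x^*$ and identifies the support along a subsequence (Proposition~1 and Theorem~2 there). It then extends a descent margin to a neighborhood of $x^*$ (Lemmas~2 and~5), and applies L\'evy's conditional Borel--Cantelli lemma to the events that a violating support is sampled inside this neighborhood. The resulting decreases contradict a descent lemma from the supplementary material. Since $x^*$ and its neighborhood are chosen after the sample path, this route needs a further argument to obtain one null set for all accumulation points.

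\subsubsection{Random Search Methods}

That a monotone method inherits the quality of whatever it keeps sampling is a classical principle; see Solis and Wets \cite{SW}. Greenstein and Hallak \cite{GH1,GH2} add a random direction step to a feasible method over a convex set and obtain directional stationarity almost surely. Their argument, like ours, ignores the other moves of the method and works on a single event of probability one \cite[Lemma~4.2]{GH1}.

Lemma~\ref{lem:count} below is a special case of L\'evy's lemma \cite[Section~12.15]{W}, for which direct proofs are known \cite{Chen,Freedman}. Weighting the terms by a decreasing function of a running sum is a device from that literature, and we claim no novelty for it.

\subsection{Our Contribution}

The simplification has two sources.

\textbf{(i) The place of a draw is irrelevant.}
The number $\phi(T)$ does not depend on the iterate, and $f(x^*)$ is a lower bound for all the values $f(x^k)$. One late draw of $T$ therefore compares these two numbers, wherever the iterate happens to be. No local descent estimate is needed.

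\textbf{(ii) The events are indexed by supports.}
By (i), it is enough to know which supports are drawn infinitely often. There are finitely many supports, and a geometric series handles each of them before any accumulation point is chosen.

\textbf{Scope.}
Theorem~\ref{thm:main} uses a subset of the hypotheses of \cite[Theorem~3]{KSB}, and its proof invokes no result from the works cited above. The role of basic feasibility in the definition of stationarity is explained in Subsection~\ref{sec:zcw} and examined in Subsection~\ref{sec:bf}.

\section{Preliminaries}

The notions in this section come from \cite{BH}. We need them only at points with full support.

\subsection{Symmetric Sets}\label{sec:sym}

The set $C$ is invariant under permutations of the coordinates. In addition, it either lies in the nonnegative orthant (nonnegative type-1) or is invariant under sign changes of the coordinates (type-2). Put $\mathbf p(x):=x$ in the first case and $\mathbf p(x):=|x|$, componentwise, in the second.

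\subsection{ZCW Stationary Points}\label{sec:zcw}

Let $x\in\Omega$ have full support. Among the indices $i\in I_1(x)$ with smallest $\mathbf p_i(x)$, let $q$ be one with smallest $\mathbf p_i(-g(x))$. Let $j\notin I_1(x)$ maximize $\mathbf p_j(-g(x))$. Each set
\[
T=\bigl(I_1(x)\setminus\{q\}\bigr)\cup\{j\}
\]
obtained in this way is a \emph{ZCW super support} at $x$. The general construction \cite[Section~2.2]{KSB} pads this set to size $s$, which adds nothing at full support. We call $x$ \emph{ZCW stationary} if
\begin{equation}\label{eq:zcw}
f(x)\le\phi(T)\qquad\text{for every ZCW super support $T$ at $x$.}
\end{equation}

\textbf{Basic feasibility.}
A full-support point $x$ is \emph{basic feasible} if $g(x)^\top(y-x)\ge0$ for all $y\in C$ with $I_1(y)\subseteq I_1(x)$. The definition in \cite{BH}, recalled in \cite[Section~2.2]{KSB}, imposes the ZCW inequality on points that are already basic feasible. The convergence analysis in \cite{KSB} works with the inequality alone: Lemma~2 there, and step~(iii) in the proof of Theorem~3, identify nonstationarity with the existence of a violating ZCW super support. We follow that usage. Example~\ref{ex:bf} shows that basic feasibility cannot simply be added to the conclusion.

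\section{The \alg\ Method}\label{sec:method}

We recall the method from \cite[Section~3]{KSB}. The proof of Theorem~\ref{thm:main} uses only the properties \eqref{eq:act}--\eqref{eq:accept}.

\textbf{Candidates.}
Iteration $k$ builds a finite set $\Omega^k\subseteq\Omega$ containing the iterate $x^k$. If $x^k$ has full support, $\Omega^k$ includes the swap $x^k-x^k_qe_q+x^k_qe_j$ and, for type-2 sets, the swap with the new entry negated. The method also minimizes $f$ along the active coordinate lines through $x^k$, and approximately over affine subspaces through $x^k$ built from a reservoir of stored points. The results are projected onto $\Omega$ and added to $\Omega^k$. Optional refinements add \texttt{BFS} outputs and fresh sample points.

\textbf{Injection.}
Let $\mathcal F^k$ be the $\sigma$-algebra of the history up to the end of iteration $k$. An injection is activated on an event $A^k\in\mathcal F^k$ with
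\begin{equation}\label{eq:act}
\Pr(A^k\mid\mathcal F^{k-1})\ge p_{\rm inj}>0\qquad\text{whenever }\|x^k\|_0=s.
\end{equation}
On $A^k$, the method samples an $\mathcal F^k$-measurable support $T^k$ of size $s$ and computes a candidate
\begin{equation}\label{eq:probe}
r^k\in\Omega^k\qquad\text{with}\qquad f(r^k)\le\phi(T^k)+\varepsilon^k .
\end{equation}

\textbf{Acceptance.}
The method moves only if the objective decreases, and it picks a nearly best candidate:
\begin{equation}\label{eq:accept}
f(x^{k+1})\le f(x^k),\qquad f(x^{k+1})\le\min_{z\in\Omega^k}f(z)+\xi^k .
\end{equation}
The errors $\varepsilon^k,\xi^k\ge0$ may be random. An optional safeguard requires, among other things, that each accepted point have $s$ entries of modulus at least a fixed $\alpha>0$. As in \cite{KSB}, the analysis concerns the infinite sequence of iterates and disregards the practical stopping test.

\section{Convergence Analysis}

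After stating the assumptions, we prove Lemma~\ref{lem:count} and Theorem~\ref{thm:main}, which together form the whole argument. The last subsection is a supplement on basic feasibility.

\subsection{Basic Assumptions}

Both assumptions are required on almost every sample path. Conditional probabilities are those prescribed by the sampling rule.

\begin{ass}[Accuracy]\label{ass:acc}
We have $\varepsilon^k\to0$. Moreover, with $\delta^k:=f(x^k)-\min_{z\in\Omega^k}f(z)$, either $\sum_k\xi^k<\infty$, or there is $\eta\in(0,1)$ such that $\xi^k\le\eta\delta^k$ for all $k$.
\end{ass}

\begin{ass}[Support hitting]\label{ass:hit}
If $x^*$ is a full-support accumulation point and $T$ is a violating ZCW super support at $x^*$, then there is $c_0>0$ such that
\begin{equation}\label{eq:hit}
\Pr(T^k=T\mid\mathcal F^{k-1},A^k)\ge c_0\qquad\text{whenever $x^k$ is close enough to $x^*$.}
\end{equation}
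\end{ass}

The constant $c_0$ and the required closeness may depend on $x^*$, on $T$ and on the path. Both assumptions are among the hypotheses of \cite[Theorem~3]{KSB}. That theorem also assumes a bounded sublevel set, a gradient that is Lipschitz on bounded sets, and attainment of the restricted minima. We need none of these.

\subsection{Probabilistic Framework}

For $k\ge1$, say that $T$ is \emph{drawn at iteration $k$} on the event
\[
E_T^k:=A^k\cap\{T^k=T\},\qquad\text{and put}\qquad P_T^k:=\Pr(E_T^k\mid\mathcal F^{k-1}).
\]

\begin{lem}[Counting the draws]\label{lem:count}
Almost surely, every $T$ that is drawn only finitely often satisfies $\sum_kP_T^k<\infty$.
\end{lem}

\begin{proof}
Let $N_T^k$ be the number of draws of $T$ in iterations $1,\dots,k-1$. It is $\mathcal F^{k-1}$-measurable, and at the successive draws of $T$ it takes the values $0,1,2,\dots$. Taking expectations term by term gives
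\[
\E\sum_{k\ge1}2^{-N_T^k}P_T^k
=\E\sum_{k\ge1}2^{-N_T^k}\mathbf 1_{E_T^k}
\le1+\frac12+\frac14+\dots=2 .
\]
So, almost surely, the first series converges for each of the finitely many $T$. If $T$ is drawn only finitely often, its weights $2^{-N_T^k}$ are bounded away from zero.
\end{proof}

\subsection{Global Convergence}

\begin{thm}[Almost sure ZCW stationarity]\label{thm:main}
Under Assumptions~\ref{ass:acc} and~\ref{ass:hit}, with probability one, all full-support accumulation points of the \alg\ iterates are ZCW stationary.
\end{thm}

\begin{proof}
Fix a path on which the assumptions and the conclusion of Lemma~\ref{lem:count} hold. Suppose that $x^*$ is a full-support accumulation point with a ZCW super support $T$ such that $\phi(T)<f(x^*)$.

\textbf{(i) The errors vanish.}
By monotonicity and continuity, $f(x^k)\downarrow f(x^*)$, so $\Delta^k:=f(x^k)-f(x^{k+1})\to0$. If $\sum_k\xi^k<\infty$, then $\xi^k\to0$. Otherwise Assumption~\ref{ass:acc} and \eqref{eq:accept} give $\xi^k\le\eta\delta^k\le\eta(\Delta^k+\xi^k)$, and again $\xi^k\le\eta\Delta^k/(1-\eta)\to0$.

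\textbf{(ii) The support $T$ is drawn finitely often.}
If $T$ is drawn at iteration $k$, then \eqref{eq:accept} and \eqref{eq:probe} give
\begin{equation}\label{eq:chain}
f(x^*)\le f(x^{k+1})\le f(r^k)+\xi^k\le\phi(T)+\varepsilon^k+\xi^k .
\end{equation}
For large $k$ this is impossible, since $\phi(T)<f(x^*)$. Hence $P_T^k\to0$ by Lemma~\ref{lem:count}.

\textbf{(iii) Contradiction.}
Infinitely many iterates are close enough to $x^*$ to have full support and to satisfy \eqref{eq:hit}. For these $k$, by \eqref{eq:act},
\[
P_T^k=\Pr(A^k\mid\mathcal F^{k-1})\,\Pr(T^k=T\mid\mathcal F^{k-1},A^k)\ge p_{\rm inj}\,c_0>0,
\]
which contradicts (ii).
\end{proof}

The safeguarded version \cite[Corollary~1]{KSB} follows without showing that the support stabilizes.

\begin{cor}[All accumulation points under the safeguard]
Suppose, in addition to \eqref{eq:act}--\eqref{eq:accept} and Assumptions~\ref{ass:acc} and~\ref{ass:hit}, that the safeguard is used and that $x^0$ has $s$ entries of modulus at least $\alpha$. Then, with probability one, all accumulation points are ZCW stationary.
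\end{cor}

\begin{proof}
The points of $\Omega$ with $s$ entries of modulus at least $\alpha$ form a closed set that contains all iterates. Every accumulation point thus has full support, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rem}[What the proof uses]\label{rem:uses}
The proof uses no property of $f$ beyond continuity, and neither the convexity nor the symmetry of $C$. It never looks at how $T$ is constructed. It shows that, almost surely, $\sum_kP_T^k<\infty$ for \emph{every} set $T$ that is violating at an accumulation point. In particular, the tie-breaking convention in Subsection~\ref{sec:zcw} is immaterial, and \eqref{eq:act} and \eqref{eq:hit} can be replaced by the single condition $\sum_kP_T^k=\infty$.
\end{rem}

\subsection{Basic Feasibility of Accumulation Points}\label{sec:bf}

In each of the following situations, Theorem~\ref{thm:main} extends to the complete definition of \cite{BH}. Case~(a) is how Assumption~\ref{ass:hit} reads if every failure of that definition is presumed to come with a violating super support. Case~(c) uses the limit argument for sparse-simplex methods from \cite{BE}.

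\begin{prop}[Sufficient conditions for basic feasibility]\label{prop:bf}
Under Assumption~\ref{ass:acc}, almost surely, a full-support accumulation point $x^*$ is basic feasible whenever one of the following holds.
\begin{enumerate}
\item[(a)] If $x^*$ is not basic feasible, then \eqref{eq:hit} holds for some $c_0>0$ and some set $T$ that is violating at $x^*$.
\item[(b)] For infinitely many $k$, the set $\Omega^k$ contains a point of value at most $\phi(I_1(x^*))$. The optional \texttt{BFS} refinement supplies such a point whenever it is started at an iterate with support $I_1(x^*)$.
\item[(c)] $C=\R^n$.
\end{enumerate}
\end{prop}

\begin{proof}
In case (a), apply the proof of Theorem~\ref{thm:main} to this set $T$. For the other cases, step~(i) of that proof and \eqref{eq:accept} give $\xi^k\to0$ and
\begin{equation}\label{eq:cand}
f(x^*)\le f(z)+\xi^k\qquad\text{for all }z\in\Omega^k .
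\end{equation}
In case (b), this yields $f(x^*)\le\phi(I_1(x^*))$. So $x^*$ minimizes $f$ over the convex set $\{y\in C:I_1(y)\subseteq I_1(x^*)\}$, and basic feasibility is the first-order condition for this minimum.

In case (c), take a subsequence converging to $x^*$ on which $I_1(x^k)=I_1(x^*)$. The active coordinate lines through $x^k$ lie in $\Omega$, so projection leaves their minimizers unchanged. By \eqref{eq:cand}, $f(x^*)\le f(x^k+te_i)+\xi^k$ for all $t\in\R$ and $i\in I_1(x^*)$. In the limit, $f(x^*)\le f(x^*+te_i)$, and hence $g_i(x^*)=0$ for all $i\in I_1(x^*)$.
\end{proof}

Some extra condition is needed, because projection can undo the progress of a line or subspace search.

\begin{exa}[A limit that is not basic feasible]\label{ex:bf}
Let $n=2$, $s=1$ and $C=[0,4]^2$. Choose a smooth function $\rho$ that equals $1$ on $(-\infty,4]$, is positive on $(4,5)$ and vanishes on $[5,\infty)$. Put
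\[
f(x):=\rho(x_1)\,\rho(x_2)\,\bigl(1+(x_1-1)^2+(x_2-2)^2\bigr).
\]
Run the method with exact minimizations, with $\xi^k=0$, with activation probability $1/2$, and without the optional steps. A full-support point has only one ZCW super support, namely the other coordinate, so \eqref{eq:hit} holds with $c_0=1$. The remaining hypotheses of \cite[Theorem~3]{KSB} hold because $f$ is smooth and $C$ is compact.

The function $f$ is nonnegative, and its zero set $Z=\{x:\max(x_1,x_2)\ge5\}$ meets every line. Every line or subspace search therefore ends at some $z\in Z$. A projection of $z$ onto $\Omega$ maximizes $2z^\top y-\|y\|^2$ over $y\in\Omega$. This quantity is at least $24$ at one of the points $(4,0)$ and $(0,4)$. A maximizer $ce_i$ with $0\le c<4$ would have $c=0$ or $c=z_i$, and would give only $c^2<16$. So these searches return only $(4,0)$ and $(0,4)$, where $f$ equals $14$ and $6$.

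Start the main loop at $x^0=(1,0)$. Since $f(x^0)=5=\phi(\{1\})$, a \texttt{BFS} warm start leaves this point unchanged. With probability $1/2$ there is no injection at iteration $0$, and the swap $x^1=(0,1)$, of value $3$, is accepted. From then on, swaps and injections return $(1,0)$, so $x^k=(0,1)$ for all $k\ge1$. This point satisfies \eqref{eq:zcw}. It is not basic feasible, because $g_2(0,1)=-2$ and $(0,2)\in C$.
\end{exa}

\section{Summary and Conclusion}

A support whose restricted value lies below the limit of the objective values can be drawn only finitely often. Almost surely, its sampling probabilities are then summable. The support-hitting condition forbids this for a violating ZCW super support at a full-support accumulation point, and the main theorem of \cite{KSB} follows. The reservoir, the subspace searches and the symmetry of the constraint set play no part in the argument, which applies to any method satisfying \eqref{eq:act}--\eqref{eq:accept}. Basic feasibility is a separate property: it can fail in general, and it holds under each condition of Proposition~\ref{prop:bf}.

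\begin{thebibliography}{9}
\bibitem{Freedman}
D.~Freedman,
\emph{Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product},
Ann. Probab. \textbf{1} (1973), 910--925.
\end{thebibliography}

\end{document}
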